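\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{note}{Note}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof.}\ }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}
\begin{center}
{\LARGE\bf Nearly Matching Bounds for the Distribution-Free}\\[1ex]
{\LARGE\bf Gaussian Approximation of Weighted Empirical}\\[1ex]
{\LARGE\bf Distributions of Independent Observations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}
{\bf Abstract:}~~Let $\widehat F$ be the weighted empirical distribution of $n$
independent observations in $R^s$, with arbitrary distributions and fixed weights in $[-1,1]$.
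We couple $n(\widehat F-\E\widehat F)$ with a Gaussian process so that the
supremum error is $O((\log n)^s)$, with an exponential tail and a constant depending only on $s$.
For $s=1$ this is the optimal Koml\'os--Major--Tusn\'ady rate.
For $s\geq2$ we show that no exponent below $s-1/(2s-2)$ is possible, even for
unweighted iid observations, if their law may depend on $n$.
For $s\geq3$ the worst case error thus grows faster than the combinatorial discrepancy of boxes.
For the root mean square error at a point, the best distribution-free exponent is exactly $s-1/2$.

It follows that, at a fixed level, the quantile of any functional $T(\widehat F)$ that is
Lipschitz in the supremum norm is within $O(n^{-1}(\log n)^s)$ of its Gaussian counterpart.
The upper bounds come from a Bernstein inequality for the coupling error over any finite class of
bounded functions, stated in terms of its Kolmogorov widths.

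\section{Introduction and Summary}

Withers and Nadarajah (2010) derived formal Edgeworth-Cornish-Fisher expansions for smooth
functionals of a weighted empirical distribution, allowing each observation its own distribution.
Such expansions need many derivatives, and so do not cover statistics like that of Kolmogorov and Smirnov.
This paper asks how close the weighted empirical distribution itself is to a Gaussian process
when only independence is assumed. The answer controls all Lipschitz functionals at once.

Take independent $X_1,\ldots,X_n$ in $R^s$, where $X_i$ has distribution $F_i$,
and fixed real weights $w_1,\ldots,w_n$, not all zero. Set
\[
\widehat F(x)=n^{-1}\sum_{i=1}^n w_iI(X_i\leq x),\qquad F(x)=\E\widehat F(x).
\]
Let $B$ be a centred Gaussian process with covariance
$n^{-1}\sum_i w_i^2\{F_i(x\wedge y)-F_i(x)F_i(y)\}$.
The error of a coupling of $\widehat F$ and $B$ is
\[
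\Delta(x)=n\{\widehat F(x)-F(x)\}-n^{1/2}B(x).
\]

The weak convergence theory for this model is in Koul (2002).
Work on rates has concentrated on unweighted observations with a common law.
For $s=1$, Koml\'os, Major and Tusn\'ady (1975) achieved $\sup|\Delta|=O_p(\log n)$, which is optimal;
see Cs\"org\H{o} and R\'ev\'esz (1981, Section 4.4).
Tusn\'ady (1977) obtained $(\log n)^2$ for the uniform law on the square.
For general laws with $s\geq2$ the published bounds are powers of $n$.
Ignoring logarithms, Borisov (1982) obtained $n^{1/2-1/(4s-2)}$, and
Dedecker, Merlev\`ede and Rio (2014) obtained $n^{1/3}$.
Under conditions on the law, Rio (1994) and Cattaneo and Yu (2024) obtained $n^{1/2-1/(2s)}$.
For a recent review see Cattaneo, Masini and Underwood (2026, Appendix E.2).

In the other direction, Beck (1985) used discrepancy theory to prove the lower bound
$(\log n)^{(s-1)/2}$ for the uniform law. The combinatorial discrepancy of $n$ points with respect to boxes
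is $O((\log n)^{s-1/2})$ by Nikolov (2017). Wengiel (2026) and Lei (2026)
study that discrepancy by Gaussian methods.

Section 2 states our results. The best power of $\log n$ that bounds $\sup|\Delta|$ for all
distributions and all bounded weights is at most $s$. For $s\geq2$ it is at least $s-1/(2s-2)$,
which exceeds Nikolov's exponent when $s\geq3$. We do not close the remaining gap.
Section 3 treats quantiles and the sequential process.
Appendix A contains the linear algebra, Appendix B proves the upper bounds,
and Appendix C proves the lower bounds.

The dyadic construction of Koml\'os, Major and Tusn\'ady needs the cell counts to split independently,
and this fails when the $F_i$ differ. We proceed differently.
Swapping observations at random with an independent copy, a device also used by Zhilova (2026),
leaves two tasks. One is to change a random covariance to its mean,
which we do with a matrix version of the paraproduct of Bony (1981).
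The other is to replace random signs by normal variables, which we do in $O(\log n)$ batches.
Each batch is transported along an interpolation, as in Otto and Villani (2000) and Bonis (2020),
and the errors are added using the hypercontractive inequality of Nelson (1973).
The lower bounds accumulate the skewness of counts at many scales. They detect it with the Haar
functions of Roth (1954) and a Gaussian analogue of the Riesz products of Hal\'asz (1981).

Throughout, $\|Y\|_p=(\E|Y|^p)^{1/p}$, and $C,c$ are positive constants that may change from line to line.
They are absolute unless a subscript or the text says otherwise.

\section{Upper and Lower Bounds for the Error}

Define the largest weight, the effective sample size and its logarithm by
\[
\bar w=\max_i|w_i|,\qquad n_e=\bar w^{-2}\sum_{i=1}^nw_i^2\leq n,\qquad \ell=1+\log n_e .
\]

\begin{theorem}\label{upper}
For any $s$, $n$, distributions $F_i$ and weights $w_i$, there is a coupling such that for all $p\geq2$ and $u\geq0$,
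\begin{eqnarray}
&&\sup_x\|\Delta(x)\|_p\leq C_s\bar w\,\ell^{s-1}\{(p\ell)^{1/2}+p\},\label{point}\\
&&P\Big(\sup_x|\Delta(x)|>C_s\bar w\,\ell^{s-1}(\ell+u)\Big)\leq e^{-u}.\label{sup}
\end{eqnarray}
\end{theorem}

\begin{theorem}\label{lower}
Take $w_i\equiv1$, iid observations and $n$ sufficiently large.

(a) For $s\geq1$ there is a finitely supported law on $R^s$, depending on $n$, for which every coupling has
\[
\sup_x\|\Delta(x)\|_2\geq c_s(\log n)^{s-1/2}(\log\log n)^{-1/2}.
\]

(b) For $s\geq2$ and $\delta>0$ there is such a law for which every coupling has
\[
\Big\|\sup_x|\Delta(x)|\Big\|_2\geq c_{s,\delta}(\log n)^{s-1/(2s-2)-\delta}.
\]
\end{theorem}

So the pointwise exponent $s-1/2$ in (\ref{point}) is exact. The best exponent for the supremum is $1$ for $s=1$,
and lies in $[3/2,2]$, $[11/4,3]$, $[23/6,4]$ for $s=2,3,4$.

\begin{note}\rm
Koul (2002) normalises the weights by $\sum w_i^2=1$ and assumes that $\bar w\to0$.
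For $s=1$, (\ref{sup}) then gives the rate $\bar w\log(2/\bar w)$, with no condition on the $F_i$.
\end{note}

Theorem \ref{upper} follows from a result for general classes.
Let $\mathcal H$ be a finite class of bounded measurable functions on any measurable space. Set
\[
d_k=\sup_Q\ \inf_{\dim L<k}\ \max_{h\in\mathcal H}\ \mathrm{dist}_{L^2(Q)}(h,L),
\qquad \Lambda_n=\max_{1\leq k\leq n}k^{1/2}d_k ,
\]
where $Q$ ranges over finitely supported probability measures and $L$ over linear spaces of functions.
The $d_k$ are uniform Kolmogorov widths.

\begin{theorem}\label{general}
Let $(w_i,X_i)$, $1\leq i\leq n$, be independent pairs with $|w_i|\leq1$, so that the weights may now be random.
Set $S(h)=\sum_i\{w_ih(X_i)-\E\,w_ih(X_i)\}$. Then $S$ can be coupled with a centred Gaussian vector $G$
having the same covariance so that, for all $h\in\mathcal H$ and $p\geq2$,
\[
\|S(h)-G(h)\|_p\leq C\Lambda_n\{(p\log 2n)^{1/2}+p\}.
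\]
\end{theorem}

\section{Two Examples}

\begin{example}\rm
{\bf Quantiles of Lipschitz functionals.}
Let $T$ be defined on bounded functions, with $|T(H)-T(H')|\leq\sup|H-H'|$ and $T(\widehat F)$ measurable.
Let $q$ and $q_0$ be the quantile functions of $T(\widehat F)$ and $T(F+n^{-1/2}B)$.
For $0<\alpha<1$ and $\alpha_0=\min(\alpha,1-\alpha)$,
\begin{equation}\label{quant}
|q(\alpha)-q_0(\alpha)|\leq C_s\bar w\,n^{-1}\ell^{s-1}\{\ell+\log(1/\alpha_0)\}.
\end{equation}
To see this, apply (\ref{sup}) with $e^{-u}=\eta=\alpha_0/(2n_e)$.
Up to an error of the size in (\ref{quant}), it places $q(\alpha)$ between $q_0(\alpha-\eta)$ and $q_0(\alpha+\eta)$.
Let $\Phi$ be the unit normal distribution. By the Gaussian isoperimetric inequality, $q_0(\Phi(z))$
is Lipschitz in $z$ with constant $\sup_x\|n^{-1/2}B(x)\|_2\leq\bar wn_e^{1/2}/n$.
Finally, $|\Phi^{-1}(\alpha\pm\eta)-\Phi^{-1}(\alpha)|\leq C/n_e$.

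No derivative, density or lower bound on the variance is needed.
For bounded weights and fixed $\alpha$, the bound is $(\log n)^s$ times the order
of the first Cornish-Fisher correction for a smooth functional.
\end{example}

\begin{example}\rm
{\bf The sequential process.}
Tests for a change in distribution use $\sum_{i\leq k}w_i\{I(X_i\leq x)-F_i(x)\}$.
Applying Theorem \ref{upper} to $(X_i,i)$ in $R^{s+1}$ approximates this process,
uniformly in $x$ and $k\leq n$, with error $O_p(\bar w\ell^{s+1})$.
For $s=1$ this is the rate that Koml\'os, Major and Tusn\'ady (1975) obtained in the unweighted iid case.
\end{example}

\appendix
\refstepcounter{section}
\section*{Appendix A: Approximation at Many Scales}

Let $E$ be a set of $m$ elements. For $y\in R^E$ write $|y|$ and $|y|_\infty$ for the Euclidean and maximum norms,
$y_A$ for the restriction to $A\subset E$, and $|y|_\omega^2=\sum_e\omega_ey(e)^2$.
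The operator, Hilbert-Schmidt and trace norms of a matrix are $\|Z\|$, $\|Z\|_{\HS}$ and $\|Z\|_{\tr}$.

Call a finite set $\mathcal F\subset R^E$ {\it narrow} if the following holds.
For all weights $\omega_e\geq0$ with total $\kappa$ and every integer $k\geq1$,
some subspace of dimension less than $k$ is within $|\cdot|_\omega$-distance $(\kappa/k)^{1/2}$ of every $f\in\mathcal F$.
This implies $|f|_\infty\leq1$, and it is inherited by restrictions.
In this appendix $\mathcal F$ is narrow, and bounds involving $f$ hold for all $f\in\mathcal F$.

\begin{lemma}\label{dict}
Let $\omega_e>0$ have total $\kappa$. There are a matrix $V$ with rows $v_e^T$ and decompositions $f=V\beta_f+r_f$ such that
$|\beta_f|\leq2$, $|r_f|_\omega\leq1$,
\[
\log\det\Big(I+\sum_e\omega_ev_ev_e^T\Big)\leq C\kappa,\qquad
\sum_e\omega_e\max_f|r_f(e)|\leq C\kappa .
\]
\end{lemma}

\pf If $\kappa\leq1$ take $V=0$. Otherwise let $k=2^J$ with $k/2<\kappa\leq k$.
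Adding the subspaces supplied for $1,2,4,\ldots,2^i$ gives $\{0\}=L_0\subset\cdots\subset L_J$ with $\dim L_i<2^{i+1}$.
Their $\omega$-orthogonal projections satisfy $|f-P_if|^2_\omega\leq2^{J-i}$.
As columns of $V$ take, for $1\leq i\leq J$, an $\omega$-orthonormal basis of $L_i\ominus L_{i-1}$ multiplied by $2^{J-i}$.
Set $r_f=f-P_Jf$. Then $|\beta_f|^2\leq\sum_i4^{i-J}2^{J-i+1}\leq4$, and the log determinant is at most
$\sum_i2^{i+1}\log(1+4^{J-i})\leq Ck$.

For the last bound, let $H=\{e:\max_f|r_f(e)|>u\}$ have weight $\eta>0$, and let $f_e$ attain the maximum at $e$.
Draw $e_1,\ldots,e_{4k}$ independently from $H$ with probabilities $\omega_e/\eta$,
and set $R_{il}=r_{f_{e_i}}(e_l)$. For $i\neq l$ we have $\E R_{il}^2\leq1/\eta$.
So for some draw the off-diagonal part of $R$ has Hilbert-Schmidt norm at most $4k\eta^{-1/2}$.

The matrix $(f_{e_i}(e_l))$ differs from $R$ by a matrix of rank less than $2k$.
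By narrowness it is also within Hilbert-Schmidt distance $4k^{1/2}$ of a matrix of rank less than $k$.
As $\eta\leq k$, the diagonal part of $R$ is within $8k\eta^{-1/2}$ of a matrix of rank at most $3k$.
Its $4k$ singular values all exceed $u$, so $uk^{1/2}\leq8k\eta^{-1/2}$.
Thus $\eta\leq k\min(1,64/u^2)$. Now integrate over $u$. \done

The next lemma adapts the usual analysis of recursive ridge regression; see Azoury and Warmuth (2001).

\begin{lemma}\label{ridge}
Let $\omega_e>0$ have total $\kappa$, set $\Omega=\mathrm{diag}(\omega)$, and partition $E$ into ordered blocks.
There is a block lower triangular $Z$ with
\[
\tr Z\leq C\kappa,\qquad |f-Zf|_\omega^2\leq5,\qquad \sum_e\omega_e\max_f|(f-Zf)(e)|\leq C\kappa .
\]
Also $\widetilde Z=\Omega^{1/2}Z\Omega^{-1/2}$ has symmetric diagonal blocks and $\|I-\widetilde Z\|\leq1$,
that is, $\widetilde Z+\widetilde Z^T\succeq\widetilde Z^T\widetilde Z$.
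\end{lemma}

\pf Write $\sum^b$ for a sum over the first $b$ blocks, and set $A_b=I+\sum^b\omega_ev_ev_e^T$.
Given $y$, let $\beta_b$ minimise $|\beta|^2+\sum^b\omega_e\{y(e)-v_e^T\beta\}^2$.
Set $(Zy)(e)=v_e^T\beta_b$ for $e$ in block $b$.
Thus $Z_{ee'}=\omega_{e'}v_e^TA_b^{-1}v_{e'}$ for $e'$ in the first $b$ blocks.

From step $b-1$ to step $b$, the minimum increases by at least the contribution of block $b$ to $|y-Zy|_\omega^2$. So
\[
|y-Zy|_\omega^2\leq\min_\beta\{|\beta|^2+|y-V\beta|_\omega^2\}.
\]
Taking $\beta=0$ gives $\|I-\widetilde Z\|\leq1$, and taking $\beta=\beta_f$ gives the bound $5$.
Block $b$ contributes $\tr(I-A_b^{-1}A_{b-1})\leq\log\det A_b-\log\det A_{b-1}$ to $\tr Z$, so $\tr Z\leq C\kappa$.

For $y=f$, the $b$th objective at $\beta_f$ is at most $5$ and exceeds its minimum by
$(\beta_f-\beta_b)^TA_b(\beta_f-\beta_b)$.
Hence $|(f-Zf)(e)|\leq|r_f(e)|+(5Z_{ee}/\omega_e)^{1/2}$.
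The last bound follows by the Cauchy-Schwarz inequality. \done

\begin{lemma}\label{smooth}
(a) Let $\omega_e\geq0$ have total at most $\kappa$, where $\kappa>0$. There is a $Z$ with
\[
\|Z\|\leq C,\quad\|Z\|_{\tr}\leq C\kappa,\quad|f-Zf|_\omega\leq C,\quad|f-Zf|_\infty\leq C.
\]
(b) For $a\geq2$ and any ordering of $E$, there is a lower triangular $Z$ with
\[
\|Z\|\leq2,\quad\|Z\|_{\HS}^2\leq Cm/a,\quad|f-Zf|^2\leq Ca\log a,\quad|f-Zf|_\infty\leq C.
\]
\end{lemma}

\pf In each part the conditions other than the last define a compact convex set.
By the minimax theorem it suffices, for each probability vector $\pi$, to find $Z$ in this set with
$\sum_e\pi_e\max_f|(f-Zf)(e)|\leq C$.

(a) Round $\omega_e+\kappa\pi_e+\kappa/m$ up to $4^{k_e}$, with $k_e$ an integer.
These weights have total at most $12\kappa$. Apply Lemma \ref{ridge} to them, with blocks of equal weight in increasing order.
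Only the two matrix norms remain to be checked.
The matrix $H=\widetilde Z+\widetilde Z^T$ is positive semidefinite, so $\|H\|\leq4$ and $\|H\|_{\tr}=2\,\tr Z$.
Let $H^{(d)}$ keep only its entries with $k_e-k_{e'}=d$. Then
\[
Z=H^{(0)}/2+\sum_{d\geq1}2^{-d}H^{(d)}.
\]
Now $H^{(d)}$ is the average over $\theta\in[0,2\pi]$ of $e^{-id\theta}U_\theta HU_\theta^*$, where
$U_\theta=\mathrm{diag}(e^{ik_e\theta})$. So neither norm of $H^{(d)}$ exceeds that of $H$.

(b) Set $E_0=\{m\pi_e\leq1\}$ and $E_i=\{2^{i-1}<m\pi_e\leq2^i\}$ for $1\leq i\leq\lceil\log_2a\rceil$.
On each $E_i$ apply Lemma \ref{ridge} with $\omega\equiv1/a$ and singleton blocks.
On the remaining elements, at most $m/a$ in number, use the identity.
Let $Z$ be the direct sum. Then $\|Z\|_{\HS}^2\leq2\,\tr Z\leq Cm/a$, and each $E_i$ adds at most $5a$ to $|f-Zf|^2$.
The $\pi$-average is at most $C\sum_i2^i|E_i|/m\leq3C$. \done

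\begin{lemma}\label{para}
There are matrices $T_f$ with $\|T_f\|\leq C$ and $\|T_f\|_{\HS}^2\leq C\log2m$ such that, for $D\in R^E$ and $f,f'\in\mathcal F$,
\[
\langle T_fD,f'\rangle+\langle f,T_{f'}D\rangle=\sum_eD(e)f(e)f'(e).
\]
\end{lemma}

\pf Set $J=\lceil\log_22m\rceil$, $Z_0=0$ and $Z_J=I$. Let $C_0\geq1$ be the constant of Lemma \ref{smooth}(a).
For $0<k<J$, let $Z_k$ range over the compact convex set $\mathcal Z_k$ given by
$\|Z\|\leq C_0$, $\|Z\|_{\tr}\leq C_02^k$ and $|f-Zf|_\infty\leq C_0$. For $1\leq k,l\leq J$ set
\begin{eqnarray*}
&&Y_k=(Z_k+Z_{k-1})/2,\quad M_k=(Y_kY_k^T)^{1/2},\quad N_k=(Y_k^TY_k)^{1/2},\\
&&\tau_l(e)=\sum_{k=1}^l2^{(l-k)/2}(M_k+Y_lN_kY_l^T)_{ee}.
\end{eqnarray*}
The weights $\tau_l$ are nonnegative and continuous in $(Z_k)$.
Their total is at most $C_12^l$, where $C_1$ depends only on $C_0$.

Map $(Z_k)$ to the set of all $(Z_k')\in\prod\mathcal Z_k$ with $|f-Z'_kf|^2_{\tau_k+\tau_{k+1}}\leq3C_1C_0^2$.
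This set is convex, and it is nonempty by Lemma \ref{smooth}(a). The graph of the map is closed.
So by Kakutani's theorem there is a fixed point. At it, $\delta_l=(Z_l-Z_{l-1})f$ satisfies
\[
|\delta_l|_{\tau_l}\leq C,\qquad|\delta_l|_\infty\leq C\qquad(1\leq l\leq J),
\]
where for $l=1$ we also use $|f|_{\tau_1}^2\leq2C_1$.

Set $D_k=\mathrm{diag}(\delta_k)$, $T_k=Y_k^TD_k$ and $T_f=\sum_kT_k$.
The $k$th term of the left side of the identity is
\[
\sum_eD(e)\{(Z_kf)(e)(Z_kf')(e)-(Z_{k-1}f)(e)(Z_{k-1}f')(e)\},
\]
so the identity follows by telescoping.

Write $Y_k=M_k^{1/2}O_kN_k^{1/2}$ with $O_k$ orthogonal. For $k\leq l$, the definition of $\tau_l$ gives
\begin{eqnarray*}
\|T_k^TT_l\|_{\tr}&\leq&\|D_kM_k^{1/2}\|_{\HS}\,\|N_k^{1/2}Y_l^TD_l\|_{\HS}\ \leq\ C2^{-(l-k)/4},\\
\|T_kT_l^T\|&\leq&\|Y_k^TD_l\|_{\HS}\,\|D_k\|\,\|Y_l\|\ \leq\ C2^{-(l-k)/4}.
\end{eqnarray*}
The first line yields $\|T_f\|_{\HS}^2\leq CJ$. The two lines and the Cotlar-Stein lemma yield $\|T_f\|\leq C$. \done

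Set $a_{j+1}=a_j^{5/4}$, where $a_1$ is a large absolute constant fixed in the next proof.

\begin{lemma}\label{batch}
There is a partition $E=A\cup B$ with $|B|\geq m/144$ and the following properties.

(a) Some matrix $Q:R^B\to R^A$ has $\|Q\|^2\leq1/8$ and $|f_B-Q^Tf_A|\leq C$.

(b) There are matrices $Z_0=I,Z_1,\ldots,Z_J=0$ on $R^B$ with $\|Z_j\|\leq2$. For $j\geq1$, each row of $Z_j$ has squared length at most $a_j^{-7/8}$, and
\[
|f_B-Z_jf_B|^2\leq Ca_j\log a_j,\qquad|f_B-Z_jf_B|_\infty\leq C.
\]
\end{lemma}

\pf We use Corollary 1.5 of Marcus, Spielman and Srivastava (2015). It says that if $\sum u_iu_i^T=I$ and $|u_i|^2\leq\delta$,
then the indices can be split into $r$ sets, on each of which $\|\sum u_iu_i^T\|\leq(r^{-1/2}+\delta^{1/2})^2$.

By narrowness, some subspace $L$ of dimension less than $m/72$ is within Euclidean distance $72^{1/2}$ of every $f$.
Let $u_e$ be the projection on $L$ of the $e$th coordinate vector.
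Since $\sum|u_e|^2=\dim L$, at least $m/2$ of these have $|u_e|^2\leq1/36$.
Replace each of the others by $36$ copies of $u_e/6$, and take $r=36$.
We obtain $B_0\subset E$ with $|B_0|\geq m/72$ and $|y_{B_0}|^2\leq|y|^2/9$ for $y\in L$.
For any $B\subset B_0$ it follows that $|y_B|^2\leq|y_A|^2/8$ on $L$.
So $y_B=Q^Ty_A$ on $L$ for some $Q$ with $\|Q\|^2\leq1/8$, and this gives (a).

Let $J$ be the first index with $a_J\geq m$. For $0<j<J$ let $Z_j$ range over the matrices on $R^{B_0}$
that satisfy the four inequalities of Lemma \ref{smooth}(b) with $a=a_j$. Set
\[
b_e=\sum_{0<j<J}a_j^{7/8}(Z_jZ_j^T)_{ee}.
\]
Then $\sum_eb_e\leq C|B_0|\sum_ja_j^{-1/8}\leq|B_0|/2$ if $a_1$ is large enough.

Let $\lambda$ range over $[0,1]^{B_0}$. Map $(\lambda,(Z_j))$ to the set of all $(\lambda',(Z_j'))$ such that
\[
\lambda'_e=1\mbox{ if }b_e<1,\qquad\lambda'_e=0\mbox{ if }b_e>1,\qquad(Z'_j)_{ee'}=0\mbox{ if }\lambda_{e'}<\lambda_e .
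\]
The values are convex and the graph is closed. The values are nonempty by Lemma \ref{smooth}(b), on ordering $B_0$ by decreasing $\lambda$.
Take a fixed point, and set $B=\{\lambda_e>0\}$.
On $B_0\setminus B$ we have $b_e\geq1$, so $|B|\geq|B_0|/2$. On $B$ we have $b_e\leq1$.
The rows indexed by $B$ are supported in $B$, so restricting the $Z_j$ to $B$ gives (b). \done

\refstepcounter{section}
\section*{Appendix B: Proofs of the Upper Bounds}

Below, $\eps$ is a vector of independent fair signs and $g$ is an independent standard normal vector.

\begin{lemma}\label{flow}
For $B$ as in Lemma \ref{batch}, there is a map $\Psi:R^B\to R^B$ such that $z=\Psi(\eps+2g)$ has law $N(0,5I)$ and
$\|\langle f_B,\eps+2g-z\rangle\|_p\leq Cp$ for $p\geq2$ and $f\in\mathcal F$.
\end{lemma}

\pf Let $Z=Z(u)$, $0\leq u\leq J$, interpolate $Z_0,\ldots,Z_J$ linearly. Set
\[
\Gamma=5I-Z^TZ\succeq I,\quad X=Z^T\eps+\Gamma^{1/2}g,\quad\zeta=Z\Gamma^{-1/2}g,\quad K=Z\Gamma^{-1}Z^T .
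\]
Then $X(0)=\eps+2g$, $X(J)\sim N(0,5I)$, $\zeta\sim N(0,K)$ and $K\preceq ZZ^T$.
For a smooth test function $\psi$, Gaussian integration by parts gives
\[
\frac{d}{du}\E\psi(X)=\E\langle\nabla\psi,\dot Z^T\eps\rangle-\E\,\tr(\dot Z^TZ\nabla^2\psi)
=\E\langle\nabla\psi(X),\dot Z^T(\eps-\zeta)\rangle .
\]
So the law of $X$ solves the continuity equation with velocity $\dot Z^T\E(\eps-\zeta\mid X=x)$.
This field is globally Lipschitz in $x$, since $\zeta=Z\Gamma^{-1}X-K\eps$ and $\E(\eps\mid X=x)$ has a bounded derivative.
Its flow therefore carries the law of $X(0)$ to that of $X(u)$. Let $\Psi$ be the flow at time $J$.

Given $X$ and the other signs, $\eps_e$ has mean $\tanh\eta_e$, where
\[
\eta_e=(Z\Gamma^{-1}X)_e-\sum_{e'\neq e}K_{ee'}\eps_{e'}=\zeta_e+K_{ee}\eps_e .
\]
So $\E(\eps_e-\zeta_e\mid X)=\E\{\psi_e(\eta_e)\mid X\}$, where $\psi_e(x)=(1+K_{ee})\tanh x-x$.
By the inequalities of Minkowski and Jensen, the norm in the lemma is at most $\int_0^J\|Y\|_p\,du$, where
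\[
Y=\sum_eb_e\psi_e(\zeta_e+K_{ee}\eps_e),\qquad b=\dot Zf_B .
\]

Set $k=\max K_{ee}\leq4$. Write $\psi_e(x+K_{ee}\eps_e)=\phi_e(x)+\eps_e\chi_e(x)$.
Then $\phi_e$ is odd, $|\chi_e|\leq Ck$ and $|\phi_e'(x)|\leq C\{k+\min(1,x^2)\}$.
Apply Khintchine's inequality to the $\chi_e$ terms, and the Gaussian inequality
$\|H(g)-\E H(g)\|_p\leq Cp^{1/2}\|\,|\nabla H(g)|\,\|_p$ to the $\phi_e$ terms. As $\|K\|\leq4$,
\[
\|Y\|_p\leq Cp^{1/2}(k|b|+\|W\|_p),\qquad W^2=\sum_eb_e^2\min(1,\zeta_e^2)^2 .
\]
We have $W\leq|b|$, and $\|W\|_p\leq Cpk|b|$ by Minkowski's inequality.
Since $|b|_\infty\leq C$, $W$ is also a $C$-Lipschitz function of $g$, so $\|W\|_p\leq Ck|b|+Cp^{1/2}$.

For $u<1$ we have $|b|\leq C$, and so $\|Y\|_p\leq Cp^{1/2}$.
For $j<u<j+1$ with $j\geq1$, we have $k\leq a_j^{-7/8}$ and $|b|\leq Ca_j^{3/4}$. Therefore
\[
\|Y\|_p\leq C\min\{p^{1/2}a_j^{3/4},\ p,\ p^{3/2}a_j^{-1/8}\}.
\]
The first bound sums to $O(p)$ over $a_j\leq p^{2/3}$, and the third does so over $a_j\geq p^4$.
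At most nine indices remain, and for these we use the second. \done

\begin{lemma}\label{signs}
If $\mathcal F\subset R^E$ is narrow, then $\eps$ can be coupled with $\gamma\sim N(0,I)$ so that
$\|\langle f,\eps-\gamma\rangle\|_p\leq C\{(p\log2m)^{1/2}+p\}$ for $p\geq2$ and $f\in\mathcal F$.
\end{lemma}

\pf Repeated use of Lemma \ref{batch} gives $\emptyset=E_0\subset\cdots\subset E_N=E$, where $N\leq C\log2m$,
such that $A=E_{t-1}$, $B=E_t\setminus E_{t-1}$ is the partition of $E_t$ in that lemma.
We build a Markov chain $y_t$ in $R^{E_t}$ with $y_t\sim N(0,I/2)$.
Step $t$ uses only $y_{t-1}$, $\eps_B$ and fresh randomness.
\begin{enumerate}
\item Split $y_{t-1}=y'+2Qg$ into independent centred Gaussian vectors, with $g\sim N(0,I)$ in $R^B$.
This is possible as $4QQ^T\preceq I/2$.
\item Set $z=\Psi(\eps_B+2g)$.
\item Split $z=z'+z''+2g'$ into independent centred Gaussian vectors, where $z',z'',g'$ have covariances $I/2$, $I/2$, $I$.
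\item Set $y_t=(y'+2Qg',z')$, and put $z''$ aside.
\end{enumerate}
Here $z',z'',g'$ are independent of $y'$.
By induction, $y_t$ has the stated law, and it and the vectors put aside are independent.
Let $\gamma$ be $y_N$ plus the concatenation of the vectors put aside. Then $\gamma\sim N(0,I)$, and telescoping gives
$\langle f,\eps-\gamma\rangle=\sum_t(U_t+U_t')$, where
\[
U_t=2\langle Q^Tf_A-f_B,g\rangle+\langle f_B,\eps_B+2g-z\rangle,\qquad U_t'=-2\langle Q^Tf_A-f_B,g'\rangle .
\]
Both have mean zero and $p$th norm at most $Cp$.
So their moment generating functions are at most $e^{C\theta^2}$ for $|\theta|\leq c$.

Nelson's inequality says that $\E\,\phi(Y)\psi(Y')\leq\|\phi(Y)\|_{1+\rho}\|\psi(Y')\|_{1+\rho}$
for $\rho$-correlated standard normal vectors of any dimension.
Condition on $y'$. Then $(\eps_B,g)$, $z$, $z'+2g'$, $(z',g')$ form a Markov chain,
and the middle two have correlation $\rho=0.9^{1/2}$.
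For $h,h'\geq0$, the inequalities of Jensen, Nelson and H\"older give
\begin{eqnarray*}
\E\,h(y_{t-1})e^{\theta(U_t+U_t')}h'(y_t)&\leq&\|h(y_{t-1})e^{\theta U_t}\|_{1+\rho}\,\|h'(y_t)e^{\theta U_t'}\|_{1+\rho}\\
&\leq&e^{C\theta^2}\|h(y_{t-1})\|_2\,\|h'(y_t)\|_2
\end{eqnarray*}
for $|\theta|\leq c$, because $1+\rho<2$. By the Cauchy-Schwarz inequality the final bound also holds unconditionally.
So the operator $h'\mapsto\E\{e^{\theta(U_t+U_t')}h'(y_t)\mid y_{t-1}\}$ has $L^2$ norm at most $e^{C\theta^2}$.
Composing these operators gives $\E e^{\theta\langle f,\eps-\gamma\rangle}\leq e^{CN\theta^2}$ for $|\theta|\leq c$, and the lemma follows. \done

\noindent{\bf Proof of Theorem \ref{general}.}
Let $\xi_i=(w_ih(X_i))_{h\in\mathcal H}$, and let $\Sigma$ be the covariance of $S$.
We may assume that $\Lambda_n>0$. We may also assume that each $(w_i,X_i)$ takes finitely many values,
since the general case follows by approximating the laws of the $\xi_i$ and taking a weak limit of couplings.
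As $d_k$ is nonincreasing, $\Lambda_{2^jn}\leq2^{j/2}\Lambda_n$.

Consider any $m$ vectors of the form $v_e(h)=a_eh(x_e)-a'_eh(x'_e)$ with $|a_e|,|a_e'|\leq1$.
The functions $e\mapsto v_e(h)/(2\Lambda_m)$ form a narrow set.
For $k\leq m$ this follows from the definition of $d_k$, with $Q$ putting mass $\omega_e/2\kappa$ at each of $x_e$ and $x_e'$.
For $k>m$ it is trivial.

Let $\xi_i'$ be independent copies of the $\xi_i$. Set $v_i=\xi_i-\xi_i'$ and $A=\sum v_iv_i^T$, so that $\E A=2\Sigma$.

{\it Step 1: changing the covariance.}
Call two covariance matrices $\sigma$-close if they belong to a centred jointly Gaussian pair $Y,Y'$ with
$\|Y(h)-Y'(h)\|_2\leq\sigma_h$ for all $h$. Such bounds add when couplings are glued.
Averaging joint covariance matrices averages the $\sigma_h^2$.

Generate $v_i$ and an independent copy $v_i'$ by drawing two copies $u_i,u_{n+i}$ and letting a fair sign
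$D(i)=-D(n+i)$ decide which is which. Set $f_h(e)=u_e(h)/2^{1/2}$ for $e\leq2n$.
Let $M$ be the Gram matrix of the $f_h$, and set $N_{hh'}=\sum_eD(e)f_h(e)f_{h'}(e)$.
Then $A=M+N$ and $A'=\sum v_i'v_i'^T=M-N$.

Given $(u_e)$, Lemma \ref{para} supplies vectors $r_h$, linear in $D$, with
$N_{hh'}=\langle r_h,f_{h'}\rangle+\langle f_h,r_{h'}\rangle$.
Its two norm bounds, the comparison of signs with normal variables, and Gaussian concentration give
\[
\|\,|r_h|\,\|_p\leq C\Lambda_n\{(\log2n)^{1/2}+p^{1/2}\}.
\]
Let $R$ be the Gram matrix of the $r_h$. That of the $f_h\pm r_h$ is $M\pm N+R$,
which is $(|r_h|)$-close both to $M$ and to $M\pm N$. So $A$ and $A'$ are $(4|r_h|)$-close.
Now average given $(v_i)$. Then $A$ and $2\Sigma$ are $\sigma$-close, where
$\sigma_h^2=16\,\E\{|r_h|^2\mid(v_i)\}$. For $p\geq2$, $\|\sigma_h\|_p\leq4\|\,|r_h|\,\|_p$.

{\it Step 2: extracting half of the variance.}
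Set $S_1=\sum_i(\xi_i+\xi_i'-2\E\xi_i)/2$. Then $S_1+\sum\eps_iv_i/2$ has the law of $S$.
Given $(\xi_i,\xi_i')$, use Lemma \ref{signs} to couple $\sum\eps_iv_i$ with $\sum\gamma_iv_i\sim N(0,A)$.
Then use Step 1 to couple the latter with $2G_1\sim N(0,2\Sigma)$.
The conditional law of $G_1$ is fixed, so $G_1$ is independent of $S_1$. Thus
\[
S=S_1+G_1+R_1,\qquad G_1\sim N(0,\Sigma/2),\qquad\|R_1(h)\|_p\leq C\Lambda_n\{(p\log2n)^{1/2}+p\}.
\]

{\it Step 3: iteration.}
The vector $2S_1$ is a sum of the original type with $2n$ terms.
Repeat Step 2, drawing $(S_{j+1},G_{j+1})$ from its conditional law given $S_j$.
This gives $S_j=S_{j+1}+G_{j+1}+R_{j+1}$, where the $G_j\sim N(0,2^{-j}\Sigma)$ are independent,
$S_j$ has covariance $2^{-j}\Sigma$, and
\[
\|R_{j+1}(h)\|_p\leq C2^{-j/2}\Lambda_n\{(p\log2^{j+1}n)^{1/2}+p\}.
\]
Take $G=\sum G_j$ and add these bounds. \done

\noindent{\bf Proof of Theorem \ref{upper}.}
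We use the distributional transform (R\"uschendorf, 2009). A random vector with marginals $H_a$ can be written
as $X_a=H_a^{-1}(U_a)$ with each $U_a$ uniform. Then $X\leq x$ if and only if $U_a\leq H_a(x_a)$ for all $a$.

We first bound the widths of a class of orthant indicators.
We may suppose that $Q$ has uniform marginals on $(0,1]^s$,
because conditional expectation given $X$ takes a space of functions of $U$ to one that approximates at least as well.
Let $J\geq0$ and $L=(J+1)^{s-1}$. Rounding the first $s-1$ coordinates of an orthant down to multiples of $2^{-J}$
loses mass at most $(s-1)2^{-J}$. Its base is then a disjoint union of at most $L$ dyadic boxes with sides at least $2^{-J}$.

Cut the cylinder over each such dyadic box into consecutive slabs of mass $2^{-J}/L$, discarding the remainder.
There are at most $L^22^J$ slabs in all, and each orthant is within mass $s2^{-J}$ of a disjoint union of slabs.
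So $d_k^2\leq s2^{-J}$ for $k>L^22^J$. This gives $\Lambda_n\leq C_s(\log2n)^{s-1}$.

Next let $|w_i|\leq1$. Transforming by the marginals of $n^{-1}\sum F_i$, we may assume that these are uniform.
Apply Theorem \ref{general} to the orthants with corners on the grid $\{0,1/n,\ldots,1\}^s$,
and extend $S$ and $G$ to all $x$ by their conditional laws.
On a grid cell, the oscillation of $S$ is at most $s$ plus the counts in $s$ strips of width $1/n$.
Each count is a sum of independent indicators with total mean $1$, so its $p$th norm is at most $Cp$.
Also $\E\{G(x)-G(y)\}^2\leq n\sum_a|x_a-y_a|$. By Dudley's bound and Gaussian concentration, $G$ has a continuous version
whose oscillation on a cell has $p$th norm at most $C_sp^{1/2}$. So on each cell
\[
\big\|\sup|\Delta|\big\|_p\leq C_s(\log2n)^{s-1}\{(p\log2n)^{1/2}+p\}.
\]
There are $n^s$ cells. Using $p+\log n$ in place of $p$, the supremum over all $x$ has $p$th norm at most
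$C_s(\log2n)^{s-1}(\log2n+p)$.

Finally, group the observations by $2^{-b-1}\bar w<|w_i|\leq2^{-b}\bar w$ for $b\geq0$.
Group $b$ has at most $4^{b+1}n_e$ members. Couple the groups independently and add their bounds with the factors $2^{-b}\bar w$.
This gives (\ref{point}), and Markov's inequality gives (\ref{sup}). \done

\refstepcounter{section}
\section*{Appendix C: Proof of the Lower Bounds}

Here constants may depend on $s$ and $\delta$. Let $J$ be a large integer, and let $1\leq t\leq J/\log J$ be an integer.
A dyadic box $R=I_1\times\cdots\times I_s$ in $[0,1)^s$ with $|I_a|=2^{-j_a}$ has
{\it shape} $(j_1,\ldots,j_s)$ and {\it level} $\sum j_a$. We use the $t$ levels $J-t<j\leq J$.
Level $j$ has $L_j\asymp J^{s-1}$ shapes and $D_j=2^jL_j$ boxes.

Let $h_I$ be $-1$ on the left half of $I$, $1$ on the right half, and $0$ elsewhere. Set $h_R(x)=\prod h_{I_a}(x_a)$.
These functions are orthogonal, and
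\[
\int h_R(x)I(z\leq x)\,dx=2^{-j}\tau_R(z),\qquad\tau_R(z)=\prod_a\mathrm{dist}(z_a,I_a^c)/|I_a| .
\]
Let $\tau^j(z)\in R^{D_j}$ list the $\tau_R(z)$ of level $j$. Then $|\tau^j(z)|^2\leq L_j$.

\medskip\noindent{\it Step 1: choosing the atoms.}
Let $k_I$ be $1$ on the middle half of $I$ and $-1$ on its outer quarters, and let $k_R=\prod k_{I_a}$.
The $k_R$ of level $j$ are orthogonal, and $\int\tau_Rk_R=8^{-s}2^{-j}$.
For $R\neq R'$ of level $j$ we have $\int\tau_Rk_{R'}=0$. Indeed, either the boxes are disjoint,
or some side of $R'$ is shorter than that of $R$ and $\tau_R$ is affine along it.
So by Bessel's inequality $\int\tau^j(\tau^j)^Tdz\succeq64^{-s}2^{-j}I$.

For each $j$ draw $J^{s+1}2^j$ independent uniform points.
By the scalar and matrix Chernoff bounds (Tropp, 2012), two things hold except with probability $CD_je^{-cJ^2}$.
The sample average of $\tau^j(\tau^j)^T$ is at least $c2^{-j}I$,
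and each box of level $j$ contains at most $2J^{s+1}$ of the points.
Fix such samples, with all points distinct and interior.

We use restricted invertibility (Spielman and Srivastava, 2012). If $M$ vectors in $R^D$ satisfy
$M^{-1}\sum v_iv_i^T\succeq\lambda I$, then some $\lfloor D/4\rfloor$ of them have Gram matrix at least $(\lambda D/4)I$.
(The isotropic case implies this on normalising the vectors.)

Choose subsets $A_j$ of the samples in increasing order of $j$, as follows.
Project the $\tau^j(z)$ of the $j$th sample on the orthogonal complement of $\{\tau^j(z):z\in A_i,\ i<j\}$,
and apply restricted invertibility. By induction $|A_i|\leq D_i/4$, so the complement has dimension at least $3D_j/4$.
We obtain $D_j/8\leq|A_j|\leq D_j/4$, with Gram matrix at least $\gamma^2I$ for $\gamma=cJ^{(s-1)/2}$.
So there is a matrix $U_j:R^{A_j}\to R^{D_j}$ with $\|U_j\|\leq1$ such that the functions
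\[
u_z(x)=\gamma^{-1}\{U_j^T\tau^j(x)\}_z,\qquad z\in A_j,
\]
equal $1$ at $z$ and vanish at all other points of $\bigcup_{i\leq j}A_i$.
The Cauchy-Schwarz inequality and the bound on box counts give
\begin{equation}\label{ubound}
|u_z|\leq C,\qquad\sum_{x\in A_i}u_z(x)^2\leq CJ^{s+1}2^{i-j}\quad(i>j).
\end{equation}

\medskip\noindent{\it Step 2: the law.}
Set $\Theta=J^{s+3}$, and $m_z=\Theta^{2(J+1-j)}$ for $z\in A_j$. Then $\sum m_z\leq e^{CJ}$.
Take $J=\lfloor c\log n\rfloor$ with $c$ so small that $\sum m_z\leq n^{1/3}$.
Let $F$ put mass $m_z/n$ at each $z$, and the remaining mass at $(2,\ldots,2)$.

Couple the part of each observation in $[0,1)^s$ with a Poisson process of the same intensity.
The number of points at which they differ has first two moments $O(n^{-4/3})$.
So the counts at the atoms may be replaced by independent Poisson variables $N_z$ with means $m_z$.
Likewise, add $n^{1/2}F(x)$ times an independent unit normal variable to $n^{1/2}B(x)$.
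On $[0,1)^s$ this gives $\sum m_z^{1/2}Z_zI(z\leq x)$, with independent unit normal $Z_z$.
Both changes have supremum $O(1)$ in mean square on $[0,1)^s$. It therefore suffices to treat
\[
\Delta(x)=\sum_zy_zI(z\leq x),\qquad y_z=N_z-m_z-m_z^{1/2}Z_z,\qquad x\in[0,1)^s,
\]
under an arbitrary coupling of $(N_z)$ and $(Z_z)$.
We may assume that $\E\int\Delta^2\leq J^{2s}$, since otherwise both parts of the theorem hold.

\medskip\noindent{\it Step 3: skewness forces an error at every level.}
For $z\in A_j$ set
\[
P_z=m_z^{-1/2}\sum_xu_z(x)(N_x-m_x),\quad Z'_z=m_z^{-1/2}\sum_xu_z(x)m_x^{1/2}Z_x,\quad Y_z=m_z^{1/2}(P_z-Z'_z),
\]
where the sums run over all atoms. By (\ref{ubound}),
\[
\|Z_z'-Z_z\|_2^2=\sum_{x\neq z}u_z(x)^2m_x/m_z\leq CJ^{s+1}/\Theta^2 .
\]
Hence $\log\E e^{iP_z}$ has real part $-1/2+o(1)$ and imaginary part $-\{1/6+o(1)\}m_z^{-1/2}$, uniformly in $z$.
So $\E\sin Z_z'-\E\sin P_z\geq cm_z^{-1/2}$.
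Set $\phi(x)=e^{-1/2}-\cos x$, so that $\E\phi(Z_z)=0$. Taylor's formula and $\E Y_z=0$ now give
\[
\E\,\phi(Z_z)Y_z\geq c-\|Y_z\|_2^2/\Theta-\|Z_z'-Z_z\|_2\|Y_z\|_2 .
\]
Let $b^j$ list the numbers $2^j\int\Delta h_R$ of level $j$. Then $(Y_z)_{z\in A_j}=\gamma^{-1}U_j^Tb^j$ and $|b^j|^2\leq2^j\int\Delta^2$.
So the average of $\E Y_z^2$ over $A_j$ is $O(J^2)$. For large $J$ it follows that
$\sum_{z\in A_j}\E\,\phi(Z_z)Y_z\geq c|A_j|$.

Given all the $N_z$ and $Z_z$, draw independent signs with means $\phi(Z_z)/2$.
Multiply them by the absolute values of fresh unit normal variables to get $\xi_z$.
Unconditionally the $\xi_z$ are independent and unit normal. Their conditional means are $(2\pi)^{-1/2}\phi(Z_z)$.
Add to $U_j(\xi_z)_{z\in A_j}$ a fresh $N(0,I-U_jU_j^T)$ vector, and call the coordinates $g_R$.
Then the $g_R$ of all $t$ levels are independent and unit normal. For $g(x)=\sum g_Rh_R(x)$,
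\begin{equation}\label{key}
\E\int g\Delta=(2\pi)^{-1/2}\gamma\sum_j2^{-j}\sum_{z\in A_j}\E\,\phi(Z_z)Y_z\geq c\,tJ^{3(s-1)/2}.
\end{equation}
Since $\E\int g^2\leq CtJ^{s-1}$, this gives $\E\int\Delta^2\geq c\,tJ^{2s-2}$.
Taking $t=\lfloor J/\log J\rfloor$ proves part (a).

\medskip\noindent{\it Step 4: the supremum.}
Let $s\geq2$ and $0<\delta<1$. Set
\[
t=\lceil J^{(s-2)/(s-1)}\rceil,\qquad\beta^2=J^{-\delta}t^{-s},\qquad K=\big\|\sup|\Delta|\big\|_2 .
\]
We show that $\beta\,\E\int g\Delta\leq CK$. In terms of Hermite polynomials,
\[
\mu_\beta(x):=\exp\{\beta g(x)-\beta^2\E g(x)^2/2\}=\sum_\alpha\frac{\beta^{|\alpha|}}{\alpha!}He_\alpha((g_R))\,h^\alpha(x),
\qquad h^\alpha=\prod_Rh_R^{\alpha_R}.
\]
Fix an integer $k\geq4s/\delta$. Choose $c_1,\ldots,c_{k+1}$ with $\sum_lc_ll^r=I(r=1)$ for $0\leq r\leq k$. Then
\begin{equation}\label{rich}
\sum_lc_l\mu_{l\beta}=\beta g+\rho ,
\end{equation}
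where $\rho$ consists of the terms of $\mu_\beta$ with $|\alpha|>k$, each multiplied by a factor of size at most $C(k+1)^{|\alpha|}$.

For $i\in\{0,1,\ldots\}^s$ set $|i|=\sum i_a$ and $Q_i=\bigotimes_a(\Pi_{i_a}-\Pi_{i_a-1})$.
Here $\Pi_r$ averages over dyadic intervals of length $2^{-r}$, and $\Pi_{-1}=0$.
The $Q_i$ are mutually orthogonal projections that add to the identity.

Suppose that $\alpha\neq0$ and $h^\alpha\not\equiv0$.
Then $|h^\alpha|$ is the indicator of a box whose shape $q\in\{0,\ldots,J\}^s$ is the coordinatewise maximum of the shapes used by $\alpha$.
Also $Q_ih^\alpha=0$ unless $i_a\leq q_a+1$ for all $a$, and
\begin{equation}\label{proj}
\int(Q_ih^\alpha)^2\leq2^{|i|}\Big(\int|h^\alpha|\Big)^2=2^{|i|-|q|}\int(h^\alpha)^2 .
\end{equation}
Set $d=(|q|-J)_+\leq sJ$. The number $\nu_q$ of our shapes that are coordinatewise at most $q$ is at most $t(t+d)^{s-1}$.
By the choice of $t$,
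\begin{equation}\label{count}
\beta^2\nu_q\leq J^{-\delta}(1+d/t)^{s-1}\leq CJ^{-\delta}(1+d).
\end{equation}
For each $x$, the sum of $h^\alpha(x)^2/\alpha!$ over $|\alpha|=r$ with a given $q$ is at most $\nu_q^r/r!$.

Now use the orthogonality of the $He_\alpha$, with $\E He_\alpha^2=\alpha!$.
Every $q$ that occurs has $|q|>J/2$. So (\ref{proj}) with $i=0$ and (\ref{count}) give, for large $J$,
\begin{equation}\label{mass}
\E\Big(\int\mu_{l\beta}\Big)^2\leq1+\sum_q2^{-|q|}\exp(l^2\beta^2\nu_q)\leq2 .
\end{equation}
In the same way, as $\sum_{r>k}u^r/r!\leq u^ke^u$,
\begin{equation}\label{rho}
\E\int(Q_i\rho)^2\leq CJ^{-4s}\sum_q2^{|i|-|q|}(1+d)^k\exp\{CJ^{-\delta}(1+d)\},
\end{equation}
where the sum is over $q$ with $q_a\geq i_a-1$ for all $a$.

By inclusion and exclusion, $|y_z|$ and $|Q_i\Delta|$ are at most $2^s\sup|\Delta|$.
Also $\int|Q_iI(z\leq\cdot)|\leq2^{s-|i|}$, and there are at most $D_J$ atoms. Hence
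\[
\E\int(Q_i\Delta)^2\leq CK^2J^{s-1}2^{\min(|i|,J)-|i|}.
\]
For the $q$ in (\ref{rho}) we have $2^{\min(|i|,J)-|q|}\leq2^{s-d}$, and there are $O(J^s)$ of them.
So for large $J$ the product of the last two bounds is at most $CK^2J^{-2s}$.
Only $O(J^s)$ indices $i$ have $Q_i\rho\neq0$, so the Cauchy-Schwarz inequality gives $|\E\int\rho\Delta|\leq CK$.
Since $\mu_{l\beta}>0$, (\ref{mass}) gives $|\E\int\mu_{l\beta}\Delta|\leq2K$.

Thus (\ref{rich}) yields $\beta\,\E\int g\Delta\leq CK$. By (\ref{key}),
\[
K\geq cJ^{-\delta/2}\,t^{1-s/2}J^{3(s-1)/2}\geq cJ^{s-1/(2s-2)-\delta/2}.
\]
This proves part (b). \done

\end{document}
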